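# A SHARP THRESHOLD FOR SPURIOUS MAXIMA IN SPARSE BAYESIAN LEARNING WITH WIDE GAUSSIAN DICTIONARIES AND ±1 WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local maxima of the sparse Bayesian learning cost function have at most $N$ nonzero entries, where $N$ is the number of measurements. We determine when this guarantee can be strengthened to uniqueness and exact basis selection. Our setting is a Gaussian dictionary with $N^{a+o(1)}$ columns, $a>1$, and a noiseless target generated by $R=N^{b+o(1)}$ weights equal to $\pm1$, $0<b<1$. The noise parameter $\sigma$ of the model is held fixed, with $N^{-O(1)}\le\sigma\le1/2$. We prove that, with high probability, there is a sharp threshold at $\sigma=\lambda_*R/N$, where $\lambda_*=\sqrt{2(a-1)(2a-1-b)}/(1-b)$. Above it, the evidence has a single stationary point, which selects exactly the generating columns. Below it, there are $\exp(\Omega(N\log N))$ local maxima that use $\Omega(N)$ columns, none of them correct. We also find the exact exponent of the number of local maxima, counted by their sets of significant columns.

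## 1. INTRODUCTION

Sparse Bayesian learning (SBL) [1] is a standard tool for selecting a few columns from an overcomplete dictionary. In the noiseless form of the problem we observe
$$t=\Phi w, \tag{1}$$
where $\Phi\in\Re^{N\times M}$, $M\gg N$, and $w$ has $R\ll N$ nonzero entries. SBL gives each weight its own prior variance and chooses these variances by maximizing the evidence.

Wipf and Rao [2] justified this procedure by showing that every local maximum has at most $N$ nonzero variances. In their noiseless experiments they fixed the noise parameter at $\sigma^2=10^{-8}$. Since any $N$ generic columns represent $t$, one would like a much stronger theorem: that every local maximum uses just the $R$ generating columns.

Later work gives partial answers. In the limit $\sigma\to0$, the global optimum is the sparsest representation under a general position assumption [3]. Necessary conditions for other local optima are derived in [4], and such optima disappear if the weight magnitudes are sufficiently far apart [5]. Support recovery by the global maximizer is studied in [6], and by a stepwise algorithm in [7]. Most recently, Xiao and Slock [8] characterized regular stationary points for Gaussian dictionaries with $M$ proportional to $N$, without deciding how many there are. To our knowledge, no earlier result locates the value of $\sigma$ at which incorrect local maxima appear.

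In this paper we find that value for Gaussian $\Phi$ with $M=N^{a+o(1)}$ and $R=N^{b+o(1)}$ weights equal to $\pm1$, where $a>1$ and $0<b<1$. Suppose that $N^{-O(1)}\le\sigma\le1/2$ and $\sigma N/R\to\lambda$, and put
$$\lambda_*=\frac{\sqrt{2(a-1)(2a-1-b)}}{1-b}. \tag{2}$$
For $\lambda>\lambda_*$ the stronger theorem holds with high probability, and the local maximum is unique. For $\lambda<\lambda_*$ we construct $\exp(\Omega(N\log N))$ local maxima that have $\Omega(N)$ nonzero entries and omit every generating column. The bound of [2] then cannot be improved by more than a constant factor, although Basis Pursuit recovers $w$ exactly [9].

We first fix notation. We then prove uniqueness above the threshold, and finally give the construction below it.

## 2. SPARSE BAYESIAN LEARNING

### 2.1. Evidence and Stationary Points

Let $\phi_j$ be the columns of $\Phi$. For $\gamma\ge0$, put $\Gamma=\mathrm{diag}\{\gamma\}$ and $\Sigma=\Sigma(\gamma)=\sigma^2I+\Phi\Gamma\Phi^T$. Local maxima of the evidence are the local minima of
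$$f(\gamma)=\log|\Sigma|+t^T\Sigma^{-1}t. \tag{3}$$
Dividing $w$ and $t$ by $\sigma$, and $\gamma$ by $\sigma^2$, changes $f$ by a constant. **In this subsection, in the lemmas, and in all proofs we use these units**, so that $\Sigma=I+\Phi\Gamma\Phi^T$. Define
$$y=\Sigma^{-1}t,\qquad p_j=\phi_j^Ty,\qquad s_j=\phi_j^T\Sigma^{-1}\phi_j,\qquad q=t^Ty,$$
$$d=\mathrm{tr}(I-\Sigma^{-1})=\sum_j\gamma_js_j .$$
The posterior mean is $\mu=\Gamma p$, and $t=\Phi\mu+y$. With the convention $0/0=0$, $\mu$ is the unique minimizer in
$$q=\min_v\ \|t-\Phi v\|^2+\sum_jv_j^2/\gamma_j. \tag{4}$$

Since $\partial f/\partial\gamma_j=s_j-p_j^2$, we call $\gamma$ *stationary* if $p_j^2\le s_j$ for all $j$, with equality when $\gamma_j>0$. Every local minimum is stationary. Using $\gamma_js_j\le1$, we see that at a stationary point
$$q=d+\|y\|^2,\qquad 0\le\mu_jp_j\le1,\qquad \mu_j^2\le\gamma_j,\qquad |p_j|\le\sqrt{s_j}\le\|\phi_j\|. \tag{5}$$
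By (1), such a point also satisfies
$$q=\sum_jw_jp_j\le\sum_j|w_j|\sqrt{s_j}. \tag{6}$$

The functions $\log|\Sigma|$, $d$ and $-s_j$ are concave and nondecreasing in $\gamma$. For any function $W$ with these two properties, any $K>0$ and any positive integer $n$,
$$\sum_j\min(\gamma_j/K,1)\ge n\quad\Longrightarrow\quad W(\gamma)\ge\min_{|B|=n}W(K\mathbf 1_B). \tag{7}$$
Indeed, $\gamma/K$ then dominates a point of $\{x\in[0,1]^M:\sum x_j=n\}$, whose extreme points are the indicators $\mathbf 1_B$. This is a variant of the extreme point argument in [2].

### 2.2. The Random Model

Except in Lemmas 1 and 2 and Theorem 1, which are deterministic, we assume the following as $N\to\infty$.

- The entries of $\Phi$ are independent $\mathcal N(0,1/N)$, and $M=N^{a+o(1)}$ with $a>1$.
- The vector $w$ is deterministic. Its support $S$ has size $R=N^{b+o(1)}$ with $0<b<1$, and its nonzero entries are $\pm1$ (hence $\pm1/\sigma$ after rescaling).
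- The parameter $\sigma$ is deterministic, $N^{-O(1)}\le\sigma\le1/2$, and $\sigma N/R\to\lambda\in[0,\infty]$.

The *significant support* of $\gamma$ is $B(\gamma)=\{j:\gamma_j>\sigma^2\log N\}$. After rescaling, the cutoff is $\log N$. Let $\mathcal K$ be the number of distinct significant supports among the local maxima of the evidence. Define
$$\beta_\lambda=\frac{2}{1+\sqrt{1+4\lambda^2}},\qquad \Xi(\beta)=(a-1)\beta-\frac{1-b}{2}(1-\beta). \tag{8}$$
For finite $\lambda$, $\beta_\lambda$ solves $\lambda\beta=\sqrt{1-\beta}$. The increasing function $\Xi$ vanishes at $\alpha=(1-b)/(2a-1-b)$, and $\lambda_*=\sqrt{1-\alpha}/\alpha$. Thus $\Xi(\beta_\lambda)$ has the sign of $\lambda_*-\lambda$.

### 2.3. Standard Estimates

We write w.h.p. for "with probability tending to one." The letters $c,C$ denote positive constants independent of $N$, and $\mathrm{sv}(\cdot)$ is the least singular value.

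Fix a set $B$ of $n$ columns, $2\le n\le N$. The singular values of $\Phi_B$ lie within $\sqrt{n/N}+x$ of $1$, except with probability $2e^{-Nx^2/2}$ [10]. Moreover, by [11, Proposition A.3],
$$P\{\mathrm{sv}(\Phi_B)\le x\}\le\left(\frac{eNx}{N-n+1}\right)^{N-n+1}. \tag{9}$$

Call $\Phi$ *near-orthonormal of order $n$* if the Gram matrix of any $n$ or fewer columns has its eigenvalues in $[0.9,1.1]$. In the random model we put $\ell=\lfloor N/\log^2N\rfloor$. By a union bound, $\Phi$ is w.h.p. near-orthonormal of order $2\ell$. In that case, sorting the entries of any $v\in\Re^M$ by magnitude and splitting them into blocks of length $\ell$ gives
$$\|\Phi v\|\le1.1\left(\|v\|+\|v\|_1/\sqrt\ell\right). \tag{10}$$

## 3. UNIQUENESS ABOVE THE THRESHOLD

### 3.1. Near-Orthonormal Dictionaries

Two lemmas show that at most one stationary point can have a small value of $q$.

**Lemma 1:** Let $\Phi$ be near-orthonormal of order $\ell$. A stationary point with $1.25q<\ell$ has at most $1.25q$ nonzero entries.

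*Proof:* For a subset $J$ of the support with $|J|\le\ell$,
$$0.9|J|-1.1d\le\sum_{j\in J}s_j=\sum_{j\in J}p_j^2\le1.1\|y\|^2 .$$
By (5), $|J|\le1.25q<\ell$. The support therefore has fewer than $\ell$ elements, and we may take $J$ to be all of it. ∎

**Lemma 2:** Restrict $\gamma$ to a set $U$ of columns whose Gram matrix $G$ has its eigenvalues in $[0.9,1.1]$. For every target, the restricted problem has exactly one stationary point. Moreover, write $f(\gamma;z)$ for the cost with target $\Phi_Uz$, and let $\gamma$, with its vector $p\in\Re^U$, be stationary for this target. Then for all $\gamma'\ge0$ and all $e$,
$$f(\gamma';z+e)\ge f(\gamma;z)+2p^Te-2\|e\|^2. \tag{11}$$

*Proof:* A component of the target orthogonal to the range of $\Phi_U$ only adds its squared norm to $f$. It is therefore enough to consider
$$f(\gamma;z)=\log|G|+\log|G^{-1}+\Gamma|+z^T(G^{-1}+\Gamma)^{-1}z,$$
for which $p=(G^{-1}+\Gamma)^{-1}z$.

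Put $D=0.9I+\Gamma$ and use the coordinates $\theta_j=\log D_{jj}$. Since $0\prec G^{-1}-0.9I\preceq D/3$, the matrix $X=D^{1/2}(G^{-1}+\Gamma)^{-1}D^{1/2}$ satisfies $\frac34I\preceq X\prec I$. The second derivative of $f$ in the direction $(h,e)$ of $(\theta,z)$ is
$$h^T\big(X\circ(I-X)\big)h+2(\xi-\zeta)^TX(\xi-\zeta)-\|\zeta\|^2,$$
where $\circ$ is the entrywise product, $\xi=D^{-1/2}e$ and $\zeta=D^{1/2}(h\circ p)$.

The first term is positive for $h\ne0$, by the Schur product theorem. The remaining terms total at least
$$\tfrac32\|\xi-\zeta\|^2-\|\zeta\|^2\ge-3\|\xi\|^2\ge-\tfrac{10}3\|e\|^2.$$
Hence $f+2\|z\|^2$ is strictly convex in $(\theta,z)$. This gives uniqueness, and the tangent inequality at a stationary point gives (11). A stationary point exists because $f\to\infty$ as $\|\gamma\|\to\infty$. ∎

**Theorem 1:** Let $\Phi$ be any dictionary that is near-orthonormal of order $2\ell$, and let $t=\Phi w$ with $w$ arbitrary. If $\sigma>1.4\|w\|_1/\ell$, the evidence has exactly one stationary point, and it has at most $1.4\|w\|_1/\sigma$ nonzero entries.

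*Proof:* By (6), every stationary point has $q\le\sqrt{1.1}\|w\|_1$, so Lemma 1 bounds its support. Any two stationary points are also stationary for the problem restricted to the union of their supports. They coincide by Lemma 2. A global minimum of $f$ exists and is stationary. ∎

### 3.2. Gaussian Dictionaries

Near the threshold we must handle supports of size proportional to $N$, where near-orthonormality fails. We first identify the correct solution. We then show that any other stationary point produces a nearly singular submatrix.

**Lemma 3:** Let $\gamma^*$ minimize $f$ among vectors supported in $S$. W.h.p., $\gamma^*$ is stationary for the whole dictionary, its support is exactly $S$, and every other stationary point has $q>\ell/2$.

*Proof:* At $\gamma^*$, the vector $y$ lies in the range of $\Phi_S$, and $\|\Phi_S^Ty\|^2\le1.1R$ by (5). So $\|y\|^2\le2R$. The columns outside $S$ are independent of $y$, and therefore w.h.p.
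$$\max_{j\notin S}|p_j|=O\big(\sqrt{R\log M/N}\big)=o(1).$$
For these $j$, $s_j$ is at least the squared distance from $\phi_j$ to the range of $\Phi_S$, which is at least $0.9$. Thus $\gamma^*$ is stationary. By Lemmas 1 and 2, it equals any stationary point with $q\le\ell/2$.

Now fix $j\in S$ and let $U=S\setminus\{j\}$. Let $\gamma'$ solve the problem restricted to $U$ with target $\Phi_Uw_U$. Denote its cost by $f'$ and its vector $p$ by $p'\in\Re^U$, so that $\|p'\|^2\le1.1R$. Given $\Phi_U$, the vector $z=\Phi_U^\dagger\phi_j$ is centered Gaussian with covariance $(\Phi_U^T\Phi_U)^{-1}/N$. Hence w.h.p. $\|z\|=o(1)$ and $p'^Tz=o(1)$, simultaneously for all $j\in S$.

The target $t$ equals $\Phi_U(w_U+w_jz)$ plus an orthogonal component of squared norm at least $0.9w_j^2$. Since $|w_j|\ge2$, (11) shows that every $\gamma$ supported in $U$ has
$$f(\gamma)\ge f'+(0.9-o(1))w_j^2.$$
On the other hand, extend $\gamma'$ by setting $\gamma_j=w_j^2$. By (4), the resulting cost is at most
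$$f'+1+\log(1+1.1w_j^2)\le f'+0.7w_j^2 .$$
So $\gamma_j^*>0$. ∎

**Lemma 4:** Let $\lambda>0$ and fix $\beta\in(\beta_\lambda,1)$. W.h.p., every stationary $\gamma\ne\gamma^*$ satisfies
$$|B(\gamma)|\le\beta N,\qquad \mathrm{sv}(\Phi_{B(\gamma)\cup S})\le\sqrt{R/N}\,\log^3N. \tag{12}$$

*Proof:* Put $K=\log N$ and $n=\lceil\beta N\rceil$. We claim that w.h.p., uniformly over sets $B$ of size $n$,
$$d(K\mathbf 1_B)\ge(\beta-o(1))N,\qquad \frac1R\sum_{j\in S}s_j(K\mathbf 1_B)\le1-\beta+o(1). \tag{13}$$

The quantity $d(K\mathbf 1_B)$ is the sum of $Kx^2/(1+Kx^2)$ over the singular values $x$ of $\Phi_B$. Its mean is $(1-o(1))n$ by Section 2.3, and it is a $\sqrt K$-Lipschitz function of the standard Gaussian matrix $\sqrt N\Phi_B$ in Frobenius norm. It falls $N/\log N$ below its mean with probability at most $\exp(-N^2/(2\log^3N))$. A union bound over at most $M^N$ sets proves the first estimate.

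For the second, let $Q=\Sigma(K\mathbf 1_{B\setminus S})^{-1}$. This matrix is independent of $\Phi_S$, and
$$s_j(K\mathbf 1_B)\le\phi_j^TQ\phi_j,\qquad \mathrm{tr}\,Q\le N-d(K\mathbf 1_B)+R .$$
Given $Q$, the variable $\|Q^{1/2}\Phi_S\|_F/\sqrt R$ has mean at most $\sqrt{\mathrm{tr}\,Q/N}$. It exceeds its mean by $1/\log N$ with probability at most $\exp(-NR/(2\log^2N))$. The same union bound completes the proof of (13).

Let $\gamma$ be stationary. If $\sum_j\min(\gamma_j/K,1)\ge n$, then (7) transfers both estimates in (13) to $\gamma$. By (5), (6) and Cauchy–Schwarz,
$$(\beta-o(1))N\le d\le q\le\frac R\sigma\sqrt{1-\beta+o(1)} .$$
For large $N$ this contradicts $\beta>\beta_\lambda$. Writing $B=B(\gamma)$, we conclude that $|B|\le\beta N$ and $\sum_{j\notin B}\gamma_j\le KN$.

Split $\mu=\mu_B+\mu'$. By (4), $\sum_j\mu_j^2/\gamma_j\le q$, so $\|\mu'\|^2\le Kq$ and $\|\mu'\|_1^2\le KNq$. By (10),
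$$\|\Phi(w-\mu_B)\|=\|y+\Phi\mu'\|\le C\sqrt q\,\log^{3/2}N .$$
In addition, (5) gives
$$q=\sum_{j\in S}w_jp_j\le R+\sqrt{1.1R}\,\|w-\mu_B\| .$$
If $\gamma\ne\gamma^*$, then $q>\ell/2\ge2R$, and so $\|w-\mu_B\|\ge q/(3\sqrt R)$. Since $w-\mu_B$ is supported in $B\cup S$, we obtain $\mathrm{sv}(\Phi_{B\cup S})\le C\sqrt{R/q}\,\log^{3/2}N$. This implies (12). ∎

**Theorem 2:** Assume the model of Section 2.2. If $\lambda>\lambda_*$, then w.h.p. the evidence has exactly one stationary point, and its support is $S$. If $\lambda\le\lambda_*$, then for each $\varepsilon>0$, w.h.p. $\mathcal K\le N^{(\Xi(\beta_\lambda)+\varepsilon)N}$.

*Proof:* First let $\lambda>0$. By (9), the expected number of sets satisfying the two conditions in (12) is at most
$$\left(\frac{eM}{\beta N}\right)^{\beta N}\left(C\sqrt{R/N}\,\log^3N\right)^{N-\beta N-R}=N^{(\Xi(\beta)+o(1))N}.$$
If $\lambda>\lambda_*$, choose $\beta\in(\beta_\lambda,\alpha)$. The expectation tends to zero, so $\gamma^*$ is the only stationary point. Otherwise, take $\beta$ close to $\beta_\lambda$ and apply Markov's inequality.

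For $\lambda=0$ we have $\Xi(\beta_0)=a-1$, and it suffices to know that local minima have at most $N$ nonzero entries [2]. We recall the reason. Given $N+1$ positive entries, choose $h\ne0$ supported on them with $\sum_jh_jp_j\phi_j=0$. Along $\gamma+\tau h$, both $y$ and $q$ are constant. The term $\log|\Sigma|$ is strictly concave there, because any $N+1$ of the matrices $\phi_j\phi_j^T$ are almost surely linearly independent. ∎

## 4. SPURIOUS MAXIMA BELOW THE THRESHOLD

Throughout this section $\lambda<\lambda_*$. The construction has three steps. We approximate $t$ very accurately using about $\beta N$ columns outside $S$. We then trap a local minimum near each approximation. Finally, we check that no generating column can enter it.

W.h.p. $\|t\|=(1+o(1))\sqrt R/\sigma$. It suffices to argue along subsequences, so we may assume that w.h.p.
$$A:=\|t\|/\sqrt N=N^{\omega+o(1)}$$
for a constant $\omega\ge(1-b)/2$. If $\lambda>0$, then $\omega=(1-b)/2$. Fix $\beta\in(0,\beta_\lambda)$ and $\delta>0$ such that
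$$\Xi':=(a-1)\beta-(\omega+\delta)(1-\beta)>0. \tag{14}$$
By taking $\beta$ near $\beta_\lambda$ and $\delta$ small, we can make $\Xi'$ arbitrarily close to $\Xi(\beta_\lambda)$. This includes the case $\lambda=0$, where $\beta_\lambda=1$. Put
$$n=\lfloor\beta N\rfloor,\qquad \rho=N^{-\omega-\delta},\qquad L=\left\lfloor\frac{M-R}{2N\lceil\log N\rceil}\right\rfloor=N^{a-1+o(1)}.$$

### 4.1. Accurate Approximations by Wrong Columns

Take $n$ disjoint groups of $L$ columns. A *transversal* contains one column from each group. We say that a transversal $B$ *fits* a unit vector $z$ if $\|z-\Phi_Bv\|\le4\rho$ for some $v$ whose entries are all at least $1/(4\sqrt n)$. Let $\nu$ be the uniform probability measure on the unit sphere of $\Re^N$.

The grouping of columns and the use of a second moment come from sparse regression codes [12]. Here we also let the coefficients vary continuously.

**Lemma 5:** There are constants $C_0$ and $\eta\in(0,1)$ with the following property. Let
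$$Z=C_0^{-N}L^n\rho^{N-n}=N^{(\Xi'+o(1))N},$$
and let $T$ be the set of unit vectors fitted by at least $Z$ transversals. Then w.h.p. $\nu(T)\ge\exp(-N^{1-\eta})$.

*Proof:* Let $V$ be the set of unit vectors in $\Re^n$ with all entries in $[1/(2\sqrt n),2/\sqrt n]$. A standard Gaussian vector with all entries in $[1,2]$ normalizes to a point of $V$. So $V$ occupies at least a fraction $10^{-n}$ of its sphere. For $v$ uniform on $V$ and any unit vector $v_0$, it follows that
$$P\{\|v-v_0\|\le r\}\le10^nr^{n-1}. \tag{15}$$

Independently draw a uniform transversal $B$, a uniform $v\in V$, and $g\sim\mathcal N(0,I/N)$. Put $x=\Phi_Bv+\rho g$. Let $h$ be the density of $x$ given $\Phi$. Its average over $\Phi$ is the density $h_0$ of $\mathcal N(0,(1+\rho^2)I/N)$. Let $\mathcal A=\{x:1/2\le\|x\|\le2\}$.

*Step 1: w.h.p. $x\in\mathcal A$ and $x/\|x\|\in T$.* Call a transversal $B'$ *close* to $x$ if $\mathrm{sv}(\Phi_{B'})\ge(1-\sqrt\beta)/2$ and $\|x-\Phi_{B'}v'\|\le2\rho$ for some $v'\in V$. For $x\in\mathcal A$, a close transversal fits $x/\|x\|$. W.h.p. $x\in\mathcal A$, $\|g\|\le2$, and the drawn $B$ is close to $x$.

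Condition on $\Phi$ and $B$. The density of $x$, restricted to this event, vanishes unless $B$ is close to $x$. By (15) it is everywhere at most $(N/2\pi\rho^2)^{N/2}C^N\rho^{n-1}$. We average over $B$ and integrate over $\mathcal A$, whose volume is at most $(C/N)^{N/2}$. The probability that the event holds while fewer than $Z$ transversals are close to $x$ is then at most
$$ZL^{-n}C^N\rho^{n-1-N}.$$
This tends to zero if $C_0$ is large enough.

Consequently, w.h.p. over $\Phi$, the density $h$ gives mass at least $1/2$ to $\{x\in\mathcal A:x/\|x\|\in T\}$. By Cauchy–Schwarz,
$$\nu(T)\ge\frac1{4\chi},\qquad \chi=\int_{\mathcal A}\frac{h^2}{h_0}. \tag{16}$$

*Step 2: a bound on $E\chi$.* Take independent copies $(B,v)$ and $(B',v')$, and view them as unit coefficient vectors $u,u'\in\Re^{nL}$. Put $r=u^Tu'/(1+\rho^2)\in[0,1)$. The bivariate Gaussian density formula gives
$$\frac{E\,h(x)^2}{h_0(x)^2}=E\left[(1-r^2)^{-N/2}\exp\left(\frac{N\|x\|^2r}{(1+\rho^2)(1+r)}\right)\right].$$
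Therefore $E\chi\le E[(1-r)^{-N/2}e^{4Nr}]$.

The overlap $k=|B\cap B'|$ is binomial with parameters $n$ and $1/L$, and is independent of $v,v'$. We have
$$r\le\frac{4k}n,\qquad 1-r\ge\frac{\rho^2+\|u-u'\|^2}4,\qquad \|u-u'\|^2\ge\max\left\{\|v-v'\|^2,\frac{n-k}{2n}\right\}.$$
Fix a small $\epsilon>0$ and split the expectation into three ranges.

- If $k\le n/8$, the integrand is at most $e^{5Nr}\le e^{Ck}$. This range contributes at most $\exp(CN/L)$.
- The range $n/8<k\le(1-\epsilon)n$ has probability at most $2^nL^{-n/8}$, and the integrand is at most $(C/\epsilon)^{N/2}$. Its contribution tends to zero.
- The range $k>(1-\epsilon)n$ has probability at most $2^nL^{-(1-\epsilon)n}$. Applying (15) at the radii $2^i\rho$, $i\ge0$, gives
$$E(\rho^2+\|v-v'\|^2)^{-N/2}\le C^N\rho^{n-1-N}.$$
The contribution is at most $C^NL^{-(1-\epsilon)n}\rho^{n-1-N}$. By (14), it tends to zero for small $\epsilon$.

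By Markov's inequality, w.h.p. $\chi\le N\exp(CN/L)$. The lemma now follows from (16). ∎

The set $T$ may be too small to contain the direction of $t$. We enlarge it with reflections, since a reflection changes a vector by a multiple of just one column. The doubling scheme is in the spirit of Rogers' covering argument [13], and the subadditivity step follows Kindler and O'Donnell [14].

**Lemma 6:** Suppose $\nu(T_0)\ge\exp(-N^{1-\eta})$, and put $m=\lceil N^{1-\eta/3}\rceil$. Let $H_1,\dots,H_m$ be reflections in independent uniformly random hyperplanes through the origin, and let $T_i=T_{i-1}\cup H_iT_{i-1}$. Then $P\{\nu(T_m)\le1/2\}\le CN^{-\eta/6}$.

*Proof:* Let $U$ be a subset of the sphere with measure $\tau\in[e^{-N},1/2]$. For a uniformly random orthonormal pair $(z,z')$, define
$$\psi(\theta)=P\{z\in U,\ z\cos\theta+z'\sin\theta\notin U\}.$$
By rotation invariance, $\psi$ is even and $\psi(\theta+\theta')\le\psi(\theta)+\psi(\theta')$.

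A reflection $H$ with uniform unit normal $e$ moves $z$ through the angle $2\arcsin|e^Tz|$ in a uniform direction. This angle has density at least $c\sqrt N$ on $[0,2/\sqrt N]$. Hence
$$\bar\psi:=E\,\nu(HU\setminus U)\ge c\sqrt N\int_0^{2/\sqrt N}\psi(\theta)\,d\theta .$$
For $0\le\theta\le1/\sqrt N$, average the inequality $\psi(\theta)\le\psi(\theta+\theta')+\psi(\theta')$ over $\theta'\in[0,1/\sqrt N]$. This gives $\psi(\theta)\le C\bar\psi$. By subadditivity,
$$\psi(\theta)\le C\bar\psi\,(1+\theta\sqrt N)\qquad\text{for all }\theta\ge0. \tag{17}$$

Put $\xi=\log2/\log(1/\tau)$. Let $X,X'$ be standard Gaussian vectors with correlation $r=(1-\xi)/(1+\xi)$. By Gaussian hypercontractivity [15], both lie in the cone over $U$ with probability at most $\tau^{2/(1+r)}=\tau/2$. The angle $\Theta$ between them thus satisfies $E\psi(\Theta)\ge\tau/2$. Also $\Theta\le\pi\|X-X'\|/\|X\|$, so $E\Theta\le C\sqrt\xi$. Inserting these bounds in (17) yields
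$$\bar\psi\ge c\,\tau\sqrt{\log(1/\tau)/N}. \tag{18}$$

Let $\tau_i=\nu(T_i)$ and $Y_i=\sqrt{\log(1/\tau_i)}$. We always have $1\le\tau_i/\tau_{i-1}\le2$. So whenever $\tau_{i-1}\le1/2$,
$$Y_{i-1}-Y_i\ge\frac{\tau_i-\tau_{i-1}}{4\tau_{i-1}Y_{i-1}},$$
and by (18) the conditional mean of the right side is at least $c/\sqrt N$. Summing over $i$ gives
$$\frac{cm}{\sqrt N}\,P\{\tau_m\le1/2\}\le Y_0\le N^{(1-\eta)/2},$$
as required. ∎

**Lemma 7:** There is a constant $\kappa>0$ such that w.h.p. the following holds. There are a set $B_0\subset S^c$ of size $m$ and at least $Z/2$ sets $B\subset S^c\setminus B_0$ of size $n$, each with these two properties:

(i) Some $u$ supported in $B\cup B_0$ satisfies $\|t-\Phi u\|\le4\rho\|t\|$ and $u_j\ge A/4$ for all $j\in B$.

(ii) $\mathrm{sv}(\Phi_{B\cup B_0\cup J})\ge\kappa$ for every $J\subset S^c$ with $|J|\le\ell$.

*Proof:* The columns outside $S$ are independent of $t$. From them, form $\lceil\log N\rceil$ disjoint blocks. Each block consists of $n$ groups of $L$ columns and a set $B_0$ of $m$ further columns. In each block, apply Lemma 5, and then Lemma 6 with the columns in $B_0$ as normals.

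The law of $T_m$ is rotation invariant, so a fixed unit vector lies in $T_m$ with probability $E\nu(T_m)\ge1/3$. The blocks are independent. Hence w.h.p. $t/\|t\|\in T_m$ for some block. Then $t/\|t\|$ is a point of $T$ plus a combination of the columns in $B_0$, which gives (i) for at least $Z$ transversals.

It remains to discard those that violate (ii). By (9), a fixed transversal violates (ii) with probability at most $(M+1)^\ell(C\kappa)^{(1-\beta)N/2}$. Given all columns outside $S$, the direction of $t$ is uniform. It lies within $4\rho$ of the range of $\Phi_{B\cup B_0}$ with probability at most $C^N\rho^{N-n-m}$.

Both $(M+1)^\ell$ and $\rho^{-m}$ are $e^{o(N)}$. The expected number of transversals, over all blocks, that satisfy (i) and violate (ii) is therefore at most
$$C^NL^n\rho^{N-n}\kappa^{(1-\beta)N/2},$$
with $C$ independent of $\kappa$. For small $\kappa$ this is $o(Z)$. ∎

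### 4.2. From Approximations to Local Maxima

We use the weight-space form of the SBL cost, due to Wipf and Nagarajan [16]. Put
$$F(v,\gamma)=\|t-\Phi v\|^2+\sum_j\frac{v_j^2}{\gamma_j}+\log|\Sigma(\gamma)|,\qquad \mathrm{pen}(v)=\min_{\gamma\ge0}\Big[\sum_j\frac{v_j^2}{\gamma_j}+\log|\Sigma(\gamma)|\Big].$$
The second minimum is attained at a vector $\gamma$ with the same support as $v$.

**Lemma 8:** There is a constant $\zeta>0$ such that w.h.p. the following holds for every $B$ in Lemma 7. The function $f$, restricted to vectors supported in $S^c$, has a local minimum $\gamma$ with
$$\|y\|^2\le N^{1-\zeta},\qquad d\le n+N^{1-\zeta},\qquad |B(\gamma)\,\triangle\,B|\le N^{1-\zeta},\qquad f(\gamma)\ge N .$$

*Proof:* All vectors in this proof are supported in $S^c$. Let $\bar B=B\cup B_0$, and let $u$ be as in (i). By (ii), $\|u\|\le2\|t\|/\kappa=N^{O(1)}$.

*Step 1: the penalty cannot fall much near $u$.* Let $v$ be supported in $\bar B$, with $\|v-u\|\le\sqrt N$. Call $j\in\bar B$ *regular* if $j\in B$ and $v_j\ge u_j/2$. At most $m+CN/A^2$ indices of $\bar B$ are irregular.

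Take $\gamma$ attaining $\mathrm{pen}(v)$ and modify it one coordinate at a time, as follows.

- For regular $j$, multiply $\gamma_j$ by $\max(1,u_j^2/v_j^2)$. The new $u_j^2/\gamma_j$ is at most the old $v_j^2/\gamma_j$. Since $\gamma_js_j\le1$, the term $\log|\Sigma|$ grows by at most the logarithm of the factor, hence by at most $C|u_j-v_j|/A$.
- For irregular $j$, add $u_j^2$ to $\gamma_j$. Then $u_j^2/\gamma_j\le1$, and $\log|\Sigma|$ grows by $O(\log N)$.

Since $\|u-v\|_1\le N$, it follows that
$$\mathrm{pen}(u)\le\mathrm{pen}(v)+C(N/A+m)\log N. \tag{19}$$
With this $C$, put $\Delta=16\rho^2\|t\|^2+C(N/A+m)\log N$. Because $\rho^2\|t\|^2=N^{1-2\delta+o(1)}$, we have $\Delta\le N^{1-2\zeta}$ for some constant $\zeta>0$.

*Step 2: a constrained minimizer is interior.* Minimize $F(v,\gamma)$ over all $\gamma\ge0$ and all $v$ with $\|v_{\bar B}-u\|\le\sqrt N$. The function $F$ is lower semicontinuous with bounded sublevel sets, so a minimizer $(v,\gamma)$ exists. Its value is at most $\|t-\Phi u\|^2+\mathrm{pen}(u)$.

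Let $\Pi$ project onto the orthogonal complement of the range of $\Phi_{\bar B}$, and define
$$W(\gamma)=\log\Big|I+\sum_{j\notin\bar B}\gamma_j\Pi\phi_j\phi_j^T\Pi\Big| .$$
Since $\Sigma(\gamma_{\bar B})^{-1}\succeq\Pi$, the determinant lemma gives $\log|\Sigma(\gamma)|\ge\log|\Sigma(\gamma_{\bar B})|+W(\gamma)$. Combining this with (19), applied to $v_{\bar B}$, we get
$$\|t-\Phi v\|^2+\sum_{j\notin\bar B}v_j^2/\gamma_j+W(\gamma)\le\Delta. \tag{20}$$

The function $W$ is concave and nondecreasing. By (ii), $W(\mathbf 1_J)\ge|J|\log(1+\kappa^2)$ whenever $J\subset S^c\setminus\bar B$ and $|J|\le\ell$. Since $\Delta=o(\ell)$, applying (7) to the coordinates outside $\bar B$ gives
$$\sum_{j\notin\bar B}\min(\gamma_j,1)\le C\Delta. \tag{21}$$

Let $J=\{j\notin\bar B:\gamma_j>1\}$, so that $|J|\le C\Delta\le\ell$. Let $v'$ be the part of $v$ outside $\bar B\cup J$. By (20) and (21), $\|v'\|^2\le\Delta$ and $\|v'\|_1\le C\Delta$. Hence $\|\Phi v'\|\le C\sqrt\Delta$ by (10). Using (ii) again,
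$$\kappa\|v-v'-u\|\le\|t-\Phi v\|+\|t-\Phi u\|+\|\Phi v'\|\le C\sqrt\Delta=o(\sqrt N).$$
So the constraint on $v_{\bar B}$ is inactive.

*Step 3: the minimizer has the required properties.* Since $F$ is convex in $v$, we have $v=\mu(\gamma)$. The map $\mu(\cdot)$ is continuous, so $\mu(\gamma')$ satisfies the constraint for all $\gamma'$ near $\gamma$. Therefore
$$f(\gamma')=F(\mu(\gamma'),\gamma')\ge F(v,\gamma)=f(\gamma),$$
and $\gamma$ is a local minimum of the restricted problem.

By (20), $\|y\|^2\le\Delta$. By (21), $d=\sum_j\gamma_js_j\le n+m+C\Delta$. Every regular index has $\gamma_j\ge v_j^2\ge A^2/64$ by (5), and so is significant. Every significant index outside $\bar B$ lies in $J$. This bounds $|B(\gamma)\triangle B|$. Finally, at least $n/2$ indices are regular, so
$$f(\gamma)\ge\log|\Sigma|\ge\frac n2\log(\kappa^2A^2/64)\ge N .$$
This proves all four estimates. ∎

**Theorem 3:** Assume the model of Section 2.2 with $\lambda<\lambda_*$, and let $\varepsilon>0$. W.h.p. the evidence has at least $N^{(\Xi(\beta_\lambda)-\varepsilon)N}$ local maxima with distinct significant supports, each of which

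- has $\gamma_j=0$ for every $j\in S$,
- has at least $(\beta_\lambda-\varepsilon)N$ nonzero entries, and
- is not a global maximum.

*Proof:* Lemmas 7 and 8 use only $t$ and the columns outside $S$. Condition on these, and fix one vector $\gamma$ from Lemma 8 for each $B$. For $j\in S$, Gaussian regression on $t=\Phi w$ gives
$$\phi_j=\pm\frac\sigma R\,t+g_j,\qquad g_j\sim\mathcal N\Big(0,\frac{1-1/R}{N}I\Big),$$
where $g_j$ is independent of everything conditioned on.

Consider one such $\gamma$. It is stationary for the restricted problem, so $q=d+\|y\|^2\le(\beta+o(1))N$. The variable $g_j^Ty$ is centered Gaussian with variance at most $N^{-\zeta}$. The norm $\|\Sigma^{-1/2}g_j\|$ is an $N^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean square $(1-1/R)(1-d/N)$. Hence, with conditional probability $1-o(1)$ uniformly in $\gamma$, all $j\in S$ satisfy
$$|p_j|\le\frac\sigma Rq+|g_j^Ty|\le\lambda\beta+o(1),$$
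$$\sqrt{s_j}\ge\|\Sigma^{-1/2}g_j\|-\frac\sigma R\sqrt q\ge\sqrt{1-\beta}-o(1).$$

Since $\beta<\beta_\lambda$, we have $\lambda\beta<\sqrt{1-\beta}$. So $\partial f/\partial\gamma_j>0$ for all $j\in S$, both at $\gamma$ and in a neighborhood of it. For $\gamma'\ge0$ near $\gamma$, this gives
$$f(\gamma')\ge f(\gamma'_{S^c})\ge f(\gamma).$$
Thus $\gamma$ is a local minimum for the whole dictionary. By Markov's inequality, w.h.p. this holds for at least half of the sets $B$.

By Lemma 8, one significant support can arise from at most $(M+1)^{N^{1-\zeta}}=e^{o(N)}$ sets $B$. We therefore obtain at least $N^{(\Xi'-o(1))N}$ distinct significant supports, each of size $(\beta+o(1))N$. None of these minima is global: they have $f\ge N$, while the choice $\gamma_j=w_j^2$ has $f=O(R\log N)$ by (4). Taking $\beta$ near $\beta_\lambda$ and $\delta$ small completes the proof. ∎

## 5. RESULTS

The bounds in Theorems 2 and 3 match.

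**Corollary:** In the model of Section 2.2,
$$\frac{\log\mathcal K}{N\log N}\ \longrightarrow\ \max\Big\{0,\ (a-1)\beta_\lambda-\frac{1-b}2(1-\beta_\lambda)\Big\}\qquad\text{in probability.}$$

This exponent is continuous at $\lambda_*$, but the largest support of a local maximum is not. It equals $R=o(N)$ for $\lambda>\lambda_*$ and exceeds $\alpha N$ for $\lambda<\lambda_*$. The table evaluates the formulas for $R\approx\sqrt N$.

| Dictionary size $M$ | Threshold for $\sigma$ | Support size exceeded below the threshold |
|---|---|---|
| $N^{5/4}$ | $\sqrt2\,R/N$ | $N/2$ |
| $N^{3/2}$ | $\sqrt6\,R/N$ | $N/3$ |
| $N^{2}$ | $2\sqrt5\,R/N$ | $N/5$ |

Theorem 2 also bears on the EM algorithm used in [2], whose update can be written
$$\gamma_j^{\text{new}}=\gamma_j-\gamma_j^2\,\partial f/\partial\gamma_j .$$
The limit of a convergent run from a positive initialization is stationary. Indeed, the derivative vanishes in every coordinate with a positive limit. A coordinate with a negative limiting derivative eventually increases, so it cannot tend to zero. Above the threshold, every such run therefore converges to $\gamma^*$.

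## 6. CONCLUSIONS

We have determined when the sparsity theorem of [2] can be strengthened to a recovery theorem, for polynomially overcomplete Gaussian dictionaries, noiseless targets and $\pm1$ weights. The fixed noise parameter decides the matter, even though the data contain no noise. Within the range $N^{-O(1)}\le\sigma\le1/2$, values above $\lambda_*R/N$ leave one stationary point with the correct support. Values below it leave $\exp(\Omega(N\log N))$ local maxima with $\Omega(N)$ nonzero entries and no correct column.

The results are asymptotic, and they do not say how often a particular initialization leads to a spurious maximum. Theorem 1 gives a sufficient condition for uniqueness with arbitrary weights and any near-orthonormal dictionary. We have not determined the exact threshold for unequal magnitudes, or for bounded $M/N$ as in the experiments of [2].
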